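\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\diff}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{Asymptotically Optimum Estimation of a Probability\\ from Error-Free Pooled Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The number of tests needed to estimate a probability $p$ with guaranteed relative quality is determined, to first order, when Bernoulli trials are observed in pools. A test tells without error whether a pool contains a success. Pools have unrestricted size, may overlap and are chosen adaptively; only tests are counted. It is shown that, at any $p$, the Kullback--Leibler divergence that a procedure obtains per expected test is at most that of one fresh pool, of a possibly non-integer size that is the same for all alternatives. The minimax expected number of tests that guarantees a given confidence for all $p \geq p_0$ is then obtained as $p_0 \rightarrow 0$, uniformly over relative intervals of bounded ratio and confidence levels bounded away from $0$. The corresponding result for vanishing risk is proved for bowl-shaped loss functions of polynomial growth that either vanish on an interval or behave as a power near their minimum. As an application, the number of adaptive tests needed to count the defectives among $M$ items, with relative error $\epsilon$ and error probability $\delta$, is found up to a factor $1+o(1)$, provided that $\epsilon$ and $\delta$ are bounded away from $1$ and $\epsilon^{-2}\log(2/\delta) = o(M)$.
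\end{abstract}

\section{Introduction}
\label{sec: intro}

An estimate $\hat p$ of a small probability $p$ is useful only if its error is small compared with $p$. When Bernoulli trials are observed one at a time, this can be guaranteed by \emph{inverse binomial sampling}, which stops at the $r$-th success \citep{Haldane45}. \citet{MendoHernando10} found the best confidence that this rule allows for a relative interval, and \citet{Mendo10} extended the analysis to a general loss $L(\hat p/p)$. Under regularity conditions on $L$, the least limit superior of the risk as $p \rightarrow 0$, over all estimators based on that rule, is
\begin{equation}
\label{eq: eta r}
\eta_r^* = \inf_{\Omega>0} \int_0^\infty \frac{\nu^{r-1} e^{-\nu}}{(r-1)!}\, L(\Omega/\nu) \,\diff\nu.
\end{equation}
\citet{Huber17} gave a randomized estimator whose relative error has the limiting distribution exactly, for every $p$.

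The price of these guarantees is $r/p$ observations on average. In many applications, however, a single \emph{test} can tell whether a whole \emph{pool} of trials contains a success \citep{Aldridge19}. The question is then how many tests are needed for the same guarantees. The optimization now covers the choice of pools and the stopping rule, as well as the estimator.

This question has been studied in two literatures. In statistics, it is classical that for disjoint pools and small $p$ the best pool size is about $1.59/p$ \citep{Thompson62}. Since $p$ is unknown, two-stage and sequential designs have been proposed \citep{Hughes94,Malinovsky18}. Particular schemes that retest parts of positive pools have also been analyzed \citep{Sobel75,Chen90}. These works do not bound what an arbitrary scheme can achieve.

In computer science, the aim is to estimate the number $k$ of defective items in a finite set, with relative error $\epsilon$ and error probability $\delta$. \citet{Falahatgar16} used $2\log_2\log k + O(\epsilon^{-2}\log(1/\delta))$ tests on average. \citet{Bshouty18} reduced the leading factor $2$ to its optimum value $1-\delta$, but their lower bound for the second term is only of order $\epsilon^{-1}\log(1/\delta)$. For fixed $\delta$, a lower bound of order close to $\epsilon^{-2}$ is known in a related radio model \citep{Chen13}. None of these results identifies the constant in the second term, or how the two terms interact.

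The present paper determines the minimum expected number of error-free tests up to a factor $1+o(1)$, over all adaptive procedures with arbitrary overlapping pools. For confidence, the result holds as the lower end of the range of $p$ tends to $0$, uniformly over intervals of bounded ratio and confidence levels bounded away from $0$. For a class of loss functions that contains the usual quality measures, it holds when the risk also tends to $0$.

The main difficulty lies in the lower bound. Given the earlier results, a test on an overlapping pool can be far more informative than any test on a fresh pool, so information cannot be bounded one test at a time. Instead, each trial is given a hidden survival time, and a change in $p$ is represented by a suitable change in the hazard function. This yields an exact inequality, valid for any two values of $p$, which shows that reusing trials never increases the divergence per test.

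Several known tools are used. They are the likelihood of censored survival data \citep{Andersen93}, the correlation inequality of \citet{Harris60}, changes of measure as in sequential design \citep{Chernoff59,Degenne19}, and a convolution argument in the manner of \citet{Hajek70}. The optimum procedures combine familiar ingredients: a search over the exponent of $p$ \citep{Bentley76,Willard86}, Poisson randomization, a pilot estimate, and the option of giving up at the outset \citep{Bshouty18}.

Section~\ref{sec: prel} defines the model. The main results are stated in Section~\ref{sec: res}, and Section~\ref{sec: disc} deals with their consequences and limitations. All proofs are in Appendix~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: prel}

Logarithms are natural unless a base is indicated, and $a \sim b$ means that $a/b \rightarrow 1$. The letter $Z$ denotes a standard normal variable, and $z(c)$ is defined by $\Pr[|Z| \leq z(c)] = c$.

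There is an infinite supply of independent Bernoulli trials, or \emph{specimens}, with success probability $p$. A pool is a finite set of specimens. A test on a pool is positive if the pool contains a success, and negative otherwise. A \emph{procedure} has a random \emph{seed}, independent of the specimens. As a measurable function of the seed and of the results obtained so far, it either tests another pool or stops and gives an estimate $\hat p > 0$. The pools are denoted as $A_1,\ldots,A_N$. The seed and the results form the \emph{transcript}, whose law is denoted as $P_p$.

A specimen that has been in a negative pool cannot affect later tests. It will therefore be assumed that such specimens are removed from later pools. No other restriction is placed on the pools.

Let $\lambda = -\log(1-p)$. A fresh pool $A$, that is, one made of unused specimens, is negative with probability $e^{-x}$, where $x = \lambda|A|$. The Kullback--Leibler divergence between its results under $\lambda$ and under $\lambda e^u$ is
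\begin{equation}
\label{eq: d}
d(x,u) = x e^{-x}(e^u-1) - (1-e^{-x}) \log \frac{1-\exp(-xe^u)}{1-e^{-x}},
\end{equation}
with $d(0,u)=0$. Its Fisher information on $\log\lambda$ is $I(x) = x^2/(e^x-1)$. This function is largest at the positive root $x^* = 1.5936\ldots$ of $x = 2(1-e^{-x})$, where it equals
\[
I^* = x^*(2-x^*) = 0.6476\ldots
\]
The results will be expressed in terms of
\begin{align}
\label{eq: D}
D(w) & = \max_{x>0}\ \max_{0 \leq a \leq w} \min\{ d(x,-a),\, d(x,w-a) \}, \quad w>0, \\
\ell(p) & = \log_2 \log(e/p).
\end{align}
Thus $D(w)$ is the largest Chernoff information that a fresh pool provides between two values of $\lambda$ with ratio $e^w$. It satisfies $D(w) \sim I^* w^2/8$ as $w \rightarrow 0$ (Lemma~\ref{lem: d}).

Given a loss function $L: \mathbb R^+ \rightarrow [0,\infty)$, the risk is $\eta(p) = \E_p[L(\hat p/p)]$. For $p_0 \in (0,1)$ and $\eta_0>0$, the quantity of interest is
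\begin{equation}
\label{eq: N*}
N^* = \inf\ \sup_{p_0 \leq p < 1} \E_p[N],
\end{equation}
where the infimum is over all procedures that guarantee $\eta(p) \leq \eta_0$ for every $p \in [p_0,1)$.

A particular case is the requirement that, for given $\mu_1,\mu_2>1$,
\begin{equation}
\label{eq: conf}
\Pr\nolimits_p[\, p/\mu_2 \leq \hat p \leq p\mu_1 ] \geq c.
\end{equation}
Since $\hat p$ can be multiplied by a constant, $N^*$ then depends on $\mu_1$ and $\mu_2$ only through the \emph{width} $w = \log(\mu_1\mu_2)$. The error probability $1-c$ is denoted as $\delta$.

\section{Main results}
\label{sec: res}

The following example shows why overlapping pools need care. Consider $j$ pools, each formed by a common part and a small part of its own. If all are positive, a test on the common part decides between one success and $j$ successes. The odds of these explanations vary approximately as $\lambda^{j-1}$. For suitable sizes, that test therefore has a conditional Fisher information close to $(j-1)^2/4$, which can be arbitrarily larger than $I^*$. The first result shows that such gains never pay for the tests that prepare them.

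\begin{theorem}
\label{teo: KL}
Consider any procedure and any $p \in (0,1)$ with $0 < \E_p[N] < \infty$. Define $x \geq 0$ by
\begin{equation}
\label{eq: x}
e^{-x} = \frac{1}{\E_p[N]} \E_p\Bigl[\, \sum_{i=1}^N (1-p)^{|A_i|} \Bigr].
\end{equation}
Then, for every $p' \in (0,1)$,
\begin{equation}
\label{eq: KL}
\KL(P_p \,\|\, P_{p'}) \leq \E_p[N]\, d(x,u), \quad \text{where } e^u = \frac{\log(1-p')}{\log(1-p)}.
\end{equation}
Equality holds if the pools are disjoint and have a fixed common size.
\end{theorem}

This inequality is not asymptotic, and $x$ does not depend on $p'$. Thus fresh pools of one size $x/\lambda$, which need not be an integer, are at least as good as the given procedure against all alternatives simultaneously.

The next proposition states what disjoint pools can achieve without any knowledge of $p$.

\begin{proposition}
\label{prop: ach}
Given $w_0>0$, $c_0 \in (0,1)$ and $\gamma>0$, there is a constant $C$ with the following property. For any $w \leq w_0$ and $c \in [c_0,1)$, there is a procedure with disjoint pools that satisfies \eqref{eq: conf} and
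\begin{equation}
\label{eq: ach}
\E_p[N] \leq (1+\gamma) \left( \ell(p) + \frac{z(c)^2}{2D(w)} \right) + C
\end{equation}
for all $p \in (0,1]$.
\end{proposition}

The term $\ell(p)$ is the cost of finding the order of magnitude of $p$, and the other term is the cost of accuracy. Confidence $c$ can also be obtained by running, with probability $c/c'$, a procedure of confidence $c' \geq c$, and making no tests otherwise. This leads to
\begin{equation}
\label{eq: F}
F(\ell,w,c) = \inf_{c \leq c' < 1}\ \frac{c}{c'} \left( \ell + \frac{z(c')^2}{2D(w)} \right).
\end{equation}
No procedure can do better to first order.

\begin{theorem}
\label{teo: conf}
Fix $w_0>0$ and $c_0 \in (0,1)$. For the requirement \eqref{eq: conf},
\begin{equation}
N^* \sim F(\ell(p_0),w,c) \quad \text{as } p_0 \rightarrow 0,
\end{equation}
uniformly over $w \in (0,w_0]$ and $c \in [c_0,1)$.
\end{theorem}

Because of the uniformity, $w$ and $\delta$ may be fixed or may tend to $0$ at arbitrary rates. For small $\delta$, the usual argument based on expected divergence loses a constant factor, since many different estimates are correct for a given $p$. The proof uses instead a version of Theorem~\ref{teo: KL} that holds with high probability.

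For more general measures of quality, the loss function is assumed to satisfy the following.

\begin{assumption}
\label{as: bowl}
$L$ is non-increasing on $(0,1]$ and non-decreasing on $[1,\infty)$, with $L(1)=0$. There is $K>0$ such that $L(y)$ is $O(y^{-K})$ as $y \rightarrow 0$ and $O(y^K)$ as $y \rightarrow \infty$.
\end{assumption}

\begin{assumption}
\label{as: local}
One of these conditions holds:
\begin{enumerate}
\item
The set where $L$ vanishes is an interval with endpoints $0 < \upsilon_1 < \upsilon_2 < \infty$.
\item
There are $s, C_+, C_- > 0$ such that $L(y)/|y-1|^s \rightarrow C_\pm$ as $y \rightarrow 1^\pm$.
\end{enumerate}
\end{assumption}

In case (b), let $L_0(y)$ be $C_+ y^s$ for $y \geq 0$ and $C_- |y|^s$ for $y<0$, and let $\beta = \min_{a \in \mathbb R} \E[L_0(a+Z)]$. Define
\begin{equation}
\label{eq: n eta}
n_L(\eta_0) =
\begin{cases}
\log(1/\eta_0) \,/\, D(\log(\upsilon_2/\upsilon_1)) & \text{in case (a)}, \\
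(\beta/\eta_0)^{2/s} \,/\, I^* & \text{in case (b)}.
\end{cases}
\end{equation}

\begin{theorem}
\label{teo: loss}
For a fixed loss function satisfying Assumptions~\ref{as: bowl} and \ref{as: local},
\begin{equation}
N^* \sim \ell(p_0) + n_L(\eta_0)
\end{equation}
as $p_0 \rightarrow 0$ and $\eta_0 \rightarrow 0$, at arbitrary relative rates. Moreover, given $\gamma>0$, for all sufficiently small $\eta_0$ there is a procedure with disjoint pools such that $\eta(p) \leq \eta_0$ and $\E_p[N] \leq (1+\gamma)(\ell(p)+n_L(\eta_0))$ for all $p \in (0,1]$.
\end{theorem}

\begin{corollary}
\label{cor: rate}
Let $L$ satisfy Assumption~\ref{as: bowl} and case (b) of Assumption~\ref{as: local}, and let $\eta_0$ be the optimum risk $\eta_r^*$ in \eqref{eq: eta r}. Then $N^* \sim \ell(p_0) + r/I^*$ as $p_0 \rightarrow 0$ and $r \rightarrow \infty$.
\end{corollary}

For all these loss functions, therefore, each success in inverse binomial sampling is worth $1/I^* = 1.544\ldots$ optimally chosen tests.

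\section{Discussion and applications}
\label{sec: disc}

Theorems~\ref{teo: conf} and \ref{teo: loss} are first-order results; they do not give the exact optimum for fixed parameters. In addition, only tests are counted. The search for the order of magnitude of $p$ may use very large pools, and nothing is claimed about optimality when specimens have a cost or pool sizes are limited. The lower bounds on the number of tests remain valid under such restrictions.

\subsection{Confidence}

The function $F$ simplifies in three regimes. If $w$ and $c$ are fixed, $N^* \sim c\,\ell(p_0)$, in agreement with \citet{Bshouty18}. If $c$ is fixed and $w^2\ell(p_0) \rightarrow 0$, then
\[
N^* \sim \frac{4z(c)^2}{I^* w^2},
\]
because $z(c)^2/c$ is increasing. If $\delta \rightarrow 0$ with $w$ bounded,
\begin{equation}
\label{eq: small delta}
N^* \sim \ell(p_0) + \frac{\log(1/\delta)}{D(w)}.
\end{equation}
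For fixed $w$, the constant in \eqref{eq: small delta} is not determined by Fisher information. For example, estimation within a factor of $2$ has $w = \log 4$, for which $D(w) \approx 0.152$.

\subsection{Mean square error and mean absolute error}

The loss $L(y) = (y-1)^2$ has $s=2$ and $\beta=1$. To guarantee a normalized mean square error $\eta_0$ thus requires $N^* \sim \ell(p_0) + 1/(I^*\eta_0)$ tests. The loss $L(y) = |y-1|$ has $s=1$ and $\beta = \sqrt{2/\pi}$, which gives $N^* \sim \ell(p_0) + 2/(\pi I^* \eta_0^2)$. Both expressions hold as $p_0, \eta_0 \rightarrow 0$, and the estimators are not required to be unbiased.

\subsection{The number of defectives in a finite set}

Consider $M$ items, of which an unknown non-empty subset of size $k$ is defective. There is no probabilistic model for this subset. A randomized adaptive procedure tests arbitrary pools, and must give $\hat k$ such that $\Pr[|\hat k-k| \leq \epsilon k] \geq 1-\delta$ for every such subset. Let $N^*_M$ be the infimum, over these procedures, of the worst-case expected number of tests.

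\begin{corollary}
\label{cor: finite}
Let $M \rightarrow \infty$, with $\epsilon, \delta \in (0,1)$ bounded away from $1$ and $\epsilon^{-2}\log(2/\delta) = o(M)$. Then
\begin{equation}
N^*_M \sim F\left( \log_2\log M,\ \log\frac{1+\epsilon}{1-\epsilon},\ 1-\delta \right).
\end{equation}
In particular, if also $\epsilon, \delta \rightarrow 0$,
\[
N^*_M \sim \log_2\log M + \frac{2}{I^*}\, \frac{\log(1/\delta)}{\epsilon^2}, \qquad \frac{2}{I^*} = 3.088\ldots
\]
\end{corollary}

In this range, the gap between the bounds of \citet{Bshouty18} is thereby closed, including the constant. Some restriction on $\epsilon^{-2}\log(2/\delta)$ is unavoidable, because $M$ tests determine $k$.

\subsection{Tests with errors}

The assumption that tests are error-free cannot be dropped from Theorem~\ref{teo: KL}. Suppose that a pool containing a success is read as negative with probability $\alpha$, independently in each test, and that there are no false positives. Let $I_\alpha(x)$ be the Fisher information on $\log\lambda$ of a fresh pool with $\lambda|A| = x$.

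\begin{proposition}
\label{prop: noise}
For any $\alpha \in (0,1)$ and all sufficiently small $p$, there is a procedure with at most two tests whose Fisher information on $\log\lambda$, at that $p$, is greater than $\E_p[N] \max_x I_\alpha(x)$.
\end{proposition}

The analogue of \eqref{eq: KL} therefore fails for $p'$ close to $p$, however small $\alpha$ is. The procedure retests a negative pool, which is a known remedy for false negatives in screening \citep{Litvak94}. The optimum constants for tests with errors are not determined here.

\appendix

\section{Proofs}
\label{sec: proofs}

Integrals without limits are over $t \in [0,1]$. For functions $h>0$ and $f$ on $[0,1]$, let
\[
\kappa_h = h-1-\log h, \qquad \Psi(f,x) = \int f(t)\, x e^{-xt} \,\diff t.
\]
The function $h$ will be called \emph{regular} if $\log h$ is bounded, $h-1$ does not change sign, and $|h-1|$ is non-decreasing. In that case $\kappa_h$ is non-negative and non-decreasing.

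\begin{lemma}
\label{lem: d}
\begin{enumerate}
\item
$d(x,u)$ increases with $|u|$ on each side of $0$. The ratio $d(x,u)/u^2$ extends to a continuous positive function on $\mathbb R^+ \times \mathbb R$, equal to $I(x)/2$ at $u=0$. For $x$ in a compact subset of $\mathbb R^+$, $d(x,u)$ is at least a positive constant times $\min\{|u|,u^2\}$.
\item
$D$ is non-decreasing, and $D(w)/w^2$ extends to a continuous positive function on $[0,\infty)$, equal to $I^*/8$ at $0$. For bounded $w$, the maximizing values of $x$ in \eqref{eq: D} lie in a compact subset of $\mathbb R^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $\nu = e^u$, \eqref{eq: d} and its first derivative vanish at $\nu=1$. The second derivative is $(1-e^{-x})x^2/(4\sinh^2(x\nu/2))$, which is positive and equals $I(x)$ at $\nu=1$. In addition, \eqref{eq: d} grows at least linearly as $|u| \rightarrow \infty$. This gives (a).

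The second derivative tends to $0$ as $x \rightarrow 0$ or $x \rightarrow \infty$, uniformly for bounded $u$. Hence $\bar d(x,u) = d(x,u)/u^2$ is continuous on $[0,\infty] \times \mathbb R$ and vanishes at $x=0$ and $x=\infty$. Part (b) follows from (a) and
\[
\frac{D(w)}{w^2} = \max_x \max_{0 \leq a \leq 1} \min\bigl\{ a^2 \bar d(x,-aw),\ (1-a)^2 \bar d(x,(1-a)w) \bigr\}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem: Psi}
\begin{enumerate}
\item
If $f$ is bounded, non-negative and non-decreasing, $\Psi(f,x)$ is a concave function of $e^{-x}$.
\item
For $x>0$ and $u \in \mathbb R$, the function
\[
h_{x,u}(t) = \frac{b e^{-xt}}{1-b+be^{-xt}}, \qquad b = \frac{1-\exp(-xe^u)}{1-e^{-x}},
\]
is regular, has integral $e^u$, and satisfies $\Psi(\kappa_{h_{x,u}},x) = d(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a null set, $f$ is a positive mixture of indicators $\ind_{[t,1]}$ with $t \in [0,1]$. Since $\Psi(\ind_{[t,1]},x) = (e^{-x})^t - e^{-x}$, (a) follows.

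For (b), write $h = h_{x,u}$ and $G(t) = 1-b+be^{-xt}$. The function $G$ decreases from $1$ to $\exp(-xe^u)$, and $xh = -(\log G)'$. Thus $h>0$ and $\int h = e^u$. Regularity follows from $1/h = 1+(1/b-1)e^{xt}$. Finally, $(\log h)' = x(h-1)$, so that $(e^{-xt}\log h)' = xe^{-xt}\kappa_h$. Since $h(0)=b$,
\[
\Psi(\kappa_h,x) = e^{-x}\bigl(\log b + x(e^u-1)\bigr) - \log b = d(x,u). \qedhere
\]
\end{proof}

The lower bounds rely on the following construction. Fix $\lambda>0$, and let $p^{(u)} = 1-\exp(-\lambda e^u)$. For measurable $h$ with $\log h$ bounded, let $Q_h$ be the law under which the specimens carry independent \emph{marks} $\tau_j \in (0,1) \cup \{\infty\}$, independent of the seed, with
\[
Q_h[\tau_j > t] = \exp\Bigl( -\lambda \int_0^t h \Bigr), \quad 0 \leq t \leq 1.
\]
Specimen $j$ is a success if $\tau_j<1$. If $\int h = e^u$, the transcript has law $P_{p^{(u)}}$, whatever the shape of $h$. The law for $h \equiv 1$ is denoted as $Q_1$.

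Let $T_i = \min\{1, \min_{j \in A_i} \tau_j\}$, so that test $i$ is positive if and only if $T_i<1$. In that case the specimen that attains the minimum is said to be \emph{revealed}. The \emph{record} consists of the seed and, for each test, $T_i$ and the revealed specimen, if any. The record determines the transcript. The procedure itself sees only the transcript. For $0 \leq t<1$, define
\begin{gather*}
x_i = \lambda|A_i|, \qquad
y_i(t) = \lambda\, \Bigl| A_i \setminus \bigcup_{l<i:\ T_l>t} A_l \Bigr|, \\
g(t) = \sum_{i=1}^N y_i(t) \ind[T_i>t], \qquad
S(f) = \sum_{j \text{ revealed}} f(\tau_j) - \int f g,
\end{gather*}
where each revealed specimen is counted once. Note that $y_i(t)$ is non-decreasing in $t$ and does not exceed $x_i$.

Let $\mathcal F_i$ be the $\sigma$-field generated by the seed and the first $i$ test results. Let $\mathcal F_i^t$ be that generated by $\mathcal F_i$ and the indicators $\ind[T_l>t]$, $l \leq i$.

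\begin{lemma}
\label{lem: record}
\begin{enumerate}
\item
On $\{N<\infty\}$, the logarithm of the likelihood ratio of the record, for $Q_1$ against $Q_h$, is
\[
\Lambda_h = \int \kappa_h g - S(\log h).
\]
\item
Under $Q_1$, if $\E[N]<\infty$ and $f$ is bounded, then $\E[S(f)]=0$ and $\E[S(f)^2] \leq \E[N] \sup f^2$.
\item
On $\{N \geq i\}$, $y_i(t)$ is $\mathcal F_{i-1}^t$-measurable, and
\begin{align}
\label{eq: H1}
Q_h[T_i>t \mid \mathcal F_{i-1}] & \leq \exp(-t x_i \inf h), \\
\label{eq: H2}
Q_1[T_i>t \mid \mathcal F_{i-1}^t] & \leq \exp(-t y_i(t)).
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $e_j = \max\{T_i : j \in A_i\}$, with $e_j=0$ for unused specimens. Ties among finite marks have probability $0$ and are ignored. By induction on the tests, the marks that produce a given finite record are exactly those with $\tau_j = e_j$ for revealed $j$ and $\tau_j > e_j$ for the other $j$. Since $\lambda|\{j : e_j>t\}| = g(t)$, the likelihood of the record under $Q_h$ is
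\[
\exp\Bigl(-\int hg\Bigr) \prod_{j \text{ revealed}} \lambda h(\tau_j).
\]
This gives the stated expression.

(b) Condition on the record of the first $i-1$ tests. By the above description, the unrevealed marks are independent, each conditioned to exceed its current $e_j$. Let $t_0$ be the smallest mark already revealed in $A_i$, or $1$ if there is none. The smallest unrevealed mark $\tau$ in $A_i$ has hazard function $y_i$ on $[0,t_0)$, and $T_i = \min\{\tau,t_0\}$. The contribution of test $i$ to $S(f)$ is
\[
f(\tau)\ind[\tau<t_0] - \int_0^{T_i} f y_i.
\]
This is a compensated single jump. Its conditional mean is $0$, and its conditional variance is the conditional mean of $f(\tau)^2\ind[\tau<t_0]$. Summing these martingale differences over $i \leq N$ gives (b).

(c) Harris' inequality states that, under a product measure, an increasing event and a decreasing event are negatively correlated. Fix the seed and the first $i-1$ results, and let $B$ be the union of the negative pools. The conditioning event is the intersection of an event on the marks in $B$ and a decreasing event on the other marks, namely that each positive pool has a mark below $1$ outside $B$. Since $A_i$ is disjoint from $B$, the event $\{T_i>t\}$ is an increasing event on the marks outside $B$. Its conditional probability is thus at most $\exp(-x_i\int_0^t h)$, which gives \eqref{eq: H1}.

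For \eqref{eq: H2}, fix also the indicators $\ind[T_l>t]$ for $l<i$, and let $B$ now be the union of the pools with $T_l>t$. Then $y_i(t) = \lambda|A_i \setminus B|$. The conditions imposed by those pools involve only marks in $B$, and force all of them to exceed $t$. Each remaining pool imposes only that it has a mark not exceeding $t$ outside $B$, which is a decreasing event. Under these conditions, $T_i>t$ if and only if all marks in $A_i \setminus B$ exceed $t$. Harris' inequality again gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: KL}]
If $x=0$, all pools are empty and both sides of \eqref{eq: KL} vanish. Otherwise take $\lambda = -\log(1-p)$ and $h = h_{x,u}$. The transcript is a function of the record, and has laws $P_p$ and $P_{p'}$ under $Q_1$ and $Q_h$ respectively. By the data processing inequality and Lemma~\ref{lem: record}, with expectations under $Q_1$,
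\[
\KL(P_p\,\|\,P_{p'}) \leq \E[\Lambda_h] = \int \kappa_h \E[g] \leq \E\Bigl[\, \sum_{i=1}^N \Psi(\kappa_h,x_i) \Bigr].
\]
The last step uses $\kappa_h \geq 0$, $y_i(t) \leq x_i$ and \eqref{eq: H1}. By Lemma~\ref{lem: Psi}, \eqref{eq: x} and Jensen's inequality, the right-hand side is at most $\E[N]\Psi(\kappa_h,x) = \E[N]\, d(x,u)$. The case of equality is Wald's identity.
\end{proof}

For the upper bounds, a \emph{test of intensity} $\omega$ will mean a test on a fresh pool whose size is Poisson with mean $\omega$. Only the result is retained. It is negative with probability exactly $e^{-\omega p}$, for any $p \in (0,1]$. Let
\[
d_\xi(x,u) = \min\{ d(x',u) : |\log(x'/x)| \leq 2\xi \}.
\]

\begin{lemma}
\label{lem: scheme}
Let $\mathcal K \subset \mathbb R^+$ be compact and $\xi \in (0,1/4]$. There are $C$ and $n_1$ such that, for $x \in \mathcal K$ and $n \geq n_1$, there is a procedure, based on tests of chosen intensities, with the following properties. Denoting its output by $\check p$ and $U = \log(\check p/p)$, for all $p \in (0,1]$:
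\begin{enumerate}
\item
$\E_p[N] \leq ((1+\xi)\ell(p)+n+C)/(1-2\xi)$.
\item
For $u \geq 0$, $\Pr[U \geq u] \leq 2e^{-n d_\xi(x,-u)}$ and $\Pr[U \leq -u] \leq 2e^{-n d_\xi(x,u)}$.
\item
For $x=x^*$, the supremum over $p$ of the Kolmogorov distance between $\sqrt{nI^*}\,U$ and $Z$ has a limit superior as $n \rightarrow \infty$ that tends to $0$ with $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pilot estimate is constructed first. Associate with each integer $j \geq 1$ one test of intensity $e^j$, which is performed the first time that its result is needed. The index $0$ is declared negative. With $B = \lceil 1/\xi \rceil$, examine the indices $2^B, 2^{2B}, \ldots$ until one, $2^{lB}$, is positive. Then bisect $\{0,\ldots,2^{lB}\}$ to find a negative index $J$ such that $J+1$ is positive. This takes at most $(B+1)l$ tests. Every index $j \geq \log(1/p)$ that is tested is positive with probability at least $1-1/e$, and so $\E[l] \leq \ell(p)/B+2$.

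If $|J-\log(1/p)| > a+1$ for some $a>0$, then an index below $\log(1/p)-a$ is positive or an index above $\log(1/p)+a$ is negative. A union bound over all indices shows that this has probability at most $4e^{-a}$. Thus, with probability at least $1-\xi/2$, $pe^J$ lies in a compact subset of $\mathbb R^+$ that depends only on $\xi$. By Chebyshev's inequality, a constant number of further tests of intensity $e^J$ gives an estimate $\tilde p>0$ with
\begin{equation}
\label{eq: pilot}
\Pr[\,|\log(\tilde p/p)| \leq \xi\,] \geq 1-\xi.
\end{equation}
The expected cost of the pilot estimate is at most $(1+\xi)\ell(p)+C$.

A \emph{round} consists of a pilot estimate followed by $n$ tests of intensity $x/\tilde p$. Let $e^{-\hat x}$ be the fraction of these that are negative. If $|\log(\hat x/x)| \leq 2\xi$, the round is accepted and the output is $\check p = \tilde p\hat x/x$. Otherwise an independent round is started. Given $\tilde p$, each of the $n$ tests is negative with probability $e^{-x_0}$, where $x_0 = xp/\tilde p$; and $U = \log(\hat x/x_0)$.

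By \eqref{eq: pilot} and Chebyshev's inequality, for $n \geq n_1$ a round is accepted with probability at least $1-2\xi \geq 1/2$. Wald's identity gives (a).

The final output has the law of the output of one round conditioned on acceptance. Fix $\tilde p$, and let $x'$ be the least point of $[xe^{-2\xi},xe^{2\xi}] \cap [x_0e^u,\infty)$. If this set is empty, acceptance with $U \geq u$ is impossible. Otherwise it implies $\hat x \geq x'$, which by the Chernoff bound has probability at most
\[
\exp\bigl(-n\, d(x',\log(x_0/x'))\bigr) \leq \exp(-n\, d(x',-u)).
\]
The other tail is handled in the same way. This proves (b).

Conditioning a round on acceptance, rather than on the event in \eqref{eq: pilot}, changes its law by at most $3\xi$ in total variation. On the latter event $|\log(x_0/x)| \leq \xi$. Uniformly over such $x_0$, the Berry--Esseen theorem and the delta method show that $\sqrt{nI(x_0)}\,U$ tends to $Z$ in Kolmogorov distance. Part (c) follows from the continuity of $I$.
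\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: ach}]
It suffices to obtain \eqref{eq: ach} with a fixed power of $1+\gamma$ in place of $1+\gamma$. Let $(x,a)$ attain the maximum in \eqref{eq: D}. By Lemma~\ref{lem: d}, $x$ lies in a compact set that depends only on $w_0$. For $\xi$ small, $d_\xi \geq d/(1+\gamma)$ on that set whenever $|u| \leq w_0$. Lemma~\ref{lem: scheme} then gives
\begin{equation}
\label{eq: tail}
\Pr[U \notin (a-w,a)] \leq 4\exp(-nD(w)/(1+\gamma)).
\end{equation}
A constant multiple of $\check p$ thus satisfies \eqref{eq: conf} if
\[
n = \max\{n_1, \lceil (1+\gamma)\log(4/\delta)/D(w) \rceil\}.
\]
Since $z(c)^2 \sim 2\log(1/\delta)$ as $\delta \rightarrow 0$, this proves the result for $\delta$ below some $\delta_1>0$. It also proves it for $\delta \geq \delta_1$ and $w \geq w_1$, for any fixed $w_1>0$, because $n$ is then bounded.

For $\delta \geq \delta_1$ and $w<w_1$, take $x=x^*$ and $n = \lceil 4(1+\gamma)z(c)^2/(I^*w^2) \rceil$. The difference $\Pr[|Z| \leq \sqrt{1+\gamma}\,z(c)]-c$ is bounded away from $0$ for $c \in [c_0,1-\delta_1]$. By Lemma~\ref{lem: scheme}(c), $\Pr[|U| \leq w/2] \geq c$ if $\xi$, and then $w_1$, are small enough. Since $D(w) \sim I^*w^2/8$, \eqref{eq: ach} follows.
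\end{proof}

The next lemma replaces the functions $h_{x,u}$ by finitely many functions that equal $1$ near $t=0$.

\begin{lemma}
\label{lem: family}
Given $u_0, \xi>0$, there are $t_1 \in (0,1)$ and $C$ such that, for each $u$ with $0<|u| \leq u_0$, there is a set $\mathcal H_u$ of at most $C$ regular functions with the following properties. Each $h \in \mathcal H_u$ equals $1$ on $[0,t_1)$ and satisfies $\int h = e^u$ and $|\log h| \leq C|u|$; and
\[
\min_{h \in \mathcal H_u} \Psi(\kappa_h,x) \leq d(x,u)+\xi u^2 \quad \text{for all } x>0.
\]
\end{lemma}

\begin{proof}
Let $t_2 = e^{-u_0}/2$, and include in $\mathcal H_u$ the function $1+(e^u-1)\ind_{[t_2,1]}/(1-t_2)$. For this function, $\Psi(\kappa_h,x) = O(u^2)(e^{-t_2x}-e^{-x})$. This is at most $\xi u^2$ for $x$ outside a compact set $\mathcal K \subset \mathbb R^+$ that does not depend on $u$.

For $x \in \mathcal K$, $|u| \leq u_0$ and $t \in [0,1]$, $h_{x,u}(t)$ is smooth in all its variables, is bounded away from $0$, and equals $1$ at $u=0$. Hence $h_{x,u}-1 = O(|u|)$ uniformly. Let
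\[
\tilde h_{x,u} = 1+\chi\,(h_{x,u}-1)\ind_{[t_1,1]},
\]
where the constant $\chi$ is chosen to make the integral $e^u$. Regularity of $h_{x,u}$ gives $1 \leq \chi \leq 1/(1-t_1)$. For $t_1 \leq t_2$ small enough, uniformly in $x$ and $u$, the function $\tilde h_{x,u}$ is regular, its logarithm is $O(|u|)$, and $\kappa_{\tilde h_{x,u}} \leq \kappa_{h_{x,u}}+\xi u^2/2$. By Lemma~\ref{lem: Psi}(b),
\[
\Psi(\kappa_{\tilde h_{x,u}},x) \leq d(x,u)+\xi u^2/2.
\]
The functions $x' \mapsto \Psi(\kappa_{\tilde h_{x,u}},x')/u^2$ and $x' \mapsto d(x',u)/u^2$ are equicontinuous on $\mathcal K$. It is therefore enough to include $\tilde h_{x,u}$ for $x$ in a sufficiently fine finite subset of $\mathcal K$.
\end{proof}

The lower bounds will be proved along sequences of procedures with $p_0 \rightarrow 0$; the index of the sequence is omitted. Let $R = \log(1/p_0)$ and
\[
\bar N = \sup_{p_0 \leq p<1} \E_p[N], \quad
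m = \lfloor \log_2(R/\log^2 R) \rfloor, \quad
N' = \max\{N-m,0\}.
\]
Then $m \sim \ell(p_0)$, and
\begin{equation}
\label{eq: split}
N \geq m\ind[N \geq m]+N'.
\end{equation}
The value of $\lambda$ in the construction of $Q_h$ is chosen so that the first $m$ tests contribute almost nothing to accuracy.

\begin{lemma}
\label{lem: search}
One can choose $\lambda \in [e^{-2R/3},e^{-R/3}]$ such that, under $Q_h$ and uniformly in $h$, for each fixed $t>0$,
\begin{gather}
\label{eq: early}
\E\Bigl[\, \sum_{i \leq \min\{m,N\}} x_i e^{-tx_i} \Bigr] = o(m), \\
\label{eq: stop}
\Pr[\,N<m,\ |\log(\hat p/\lambda)| \leq \log R\,] \rightarrow 0.
\end{gather}
\end{lemma}

\begin{proof}
For a given seed there are fewer than $2^m$ sequences of results of length less than $m$. Each determines at most one number, which is either the size of the next pool or the final estimate. Call the seed \emph{bad} for $\lambda$ if one of these pools has $\lambda|A| \in [1/R,R]$, or one of these estimates has $\hat p/\lambda \in [1/R,R]$. The values of $\log\lambda$ for which a given seed is bad have measure at most $2^{m+1}\log R \leq 2R/\log R$. By Fubini's theorem, there is $\lambda$ in the stated range for which the seed is bad with probability at most $6/\log R$. This proves \eqref{eq: stop}. It also proves \eqref{eq: early}, because $xe^{-tx}$ is bounded and tends to $0$ as $x \rightarrow 0$ or $x \rightarrow \infty$.
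\end{proof}

This $\lambda$ is used in the next two lemmas and in the proofs of Theorems~\ref{teo: conf} and \ref{teo: loss}. For bounded $u$, $p^{(u)}$ eventually belongs to $[p_0,1)$; and, uniformly,
\begin{equation}
\label{eq: p lambda}
p^{(u)} \sim \lambda e^u, \qquad \frac{\diff \log p^{(u)}}{\diff u} \rightarrow 1.
\end{equation}

\begin{lemma}
\label{lem: LD}
Suppose that the procedures satisfy \eqref{eq: conf} on $[p_0,1)$, with $w \leq w_0$ and $\delta \rightarrow 0$. Let $n = \log(1/\delta)/D(w)$, and suppose that $m+\bar N = O(n)$. Then $\E[N'] \geq (1-o(1))n$ under $Q_1$.
\end{lemma}

\begin{proof}
All probabilities refer to $Q_1$ unless otherwise stated. Let $\Gamma = \log(1/\delta)$, and note that $w^2n = O(\Gamma)$. Fix $\xi \in (0,1)$ and an integer $B \geq 1$. Let
\[
\mathcal U = \{\pm jw/B : j=1,\ldots,B+2\} \subset [-3w,3w].
\]
Apply Lemma~\ref{lem: family} with $u_0 = 3w_0$, and let $\mathcal H$ be the union of the sets $\mathcal H_u$, $u \in \mathcal U$. Its size is bounded along the sequence.

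\emph{Upper bound on the likelihood ratios.}
For each test let $t_i^* = \sup\{t<1 : ty_i(t) \leq 1\}$ and $\tilde x_i = 1/t_i^*$. Since $y_i$ is non-decreasing, $y_i(t) \leq \tilde x_i \leq 1/t$ for $t<t_i^*$, and $y_i(t) \geq \tilde x_i \geq 1/t$ for $t>t_i^*$. The function $y \mapsto ye^{-ty}$ increases up to $1/t$ and then decreases. Therefore
\begin{equation}
\label{eq: cross}
y_i(t)e^{-ty_i(t)} \leq \tilde x_i e^{-t\tilde x_i} \quad \text{for } t \neq t_i^*.
\end{equation}
Define
\[
Y(t) = \sum_{i \leq \min\{m,N\}} x_i\ind[T_i>t]
+ \Bigl(\, \sum_{m<i \leq N} y_i(t)\bigl(\ind[T_i>t]-e^{-ty_i(t)}\bigr) \Bigr)^+ .
\]
By \eqref{eq: cross}, for almost all $t$,
\begin{equation}
\label{eq: g}
g(t) \leq \sum_{m<i \leq N} \tilde x_i e^{-t\tilde x_i} + Y(t).
\end{equation}

By \eqref{eq: H1} and \eqref{eq: early}, the first sum in $Y(t)$ has mean $o(m)$, uniformly for $t \geq t_1$. By \eqref{eq: H2}, the second sum can only increase if $e^{-ty_i(t)}$ is replaced by $Q_1[T_i>t \mid \mathcal F_{i-1}^t]$. It then becomes a sum of martingale differences for the filtration $(\mathcal F_i^t)$, with conditional variances at most $\sup_y y^2e^{-ty} \leq 1/t^2$. Consequently $\bar Y = \int_{t_1}^1 Y$ satisfies
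\[
\E[\bar Y] \leq o(m)+\bar N^{1/2}/t_1 = o(n).
\]

Let $e^{-X}$ be the average of $e^{-\tilde x_i}$ over $m<i \leq N$, with $X=1$ if $N'=0$. For $h \in \mathcal H$, the function $\kappa_h$ is $O(w^2)$ and vanishes on $[0,t_1)$. From \eqref{eq: g} and Lemma~\ref{lem: Psi}(a),
\[
\int \kappa_h g \leq N'\Psi(\kappa_h,X)+O(w^2)\bar Y.
\]
In addition, $\E[S(\log h)^2] = O(w^2n) = O(\Gamma)$ by Lemma~\ref{lem: record}(b). Thus, with probability tending to $1$,
\begin{equation}
\label{eq: Lambda up}
\Lambda_h \leq N'\Psi(\kappa_h,X)+\xi\Gamma \quad \text{for all } h \in \mathcal H.
\end{equation}

\emph{Lower bound on the likelihood ratios.}
Call $u$ \emph{covered} if $p^{(u)}/\mu_2 \leq \hat p \leq p^{(u)}\mu_1$. For $u \in \mathcal U$ and $h \in \mathcal H_u$, the probability under $Q_h$ that $u$ is not covered is at most $\delta$. By a change of measure,
\[
Q_1[\,u \text{ is not covered},\ \Lambda_h \leq (1-\xi)\Gamma\,] \leq e^{(1-\xi)\Gamma}\delta = \delta^\xi.
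\]
Thus, with probability tending to $1$, the value $0$ is covered and
\begin{equation}
\label{eq: Lambda low}
\Lambda_h>(1-\xi)\Gamma \quad \text{for all uncovered } u \in \mathcal U \text{ and all } h \in \mathcal H_u.
\end{equation}

\emph{Comparison.}
By \eqref{eq: p lambda}, the covered points of $[-u_0,u_0]$ eventually form an interval of length at most $(1+1/B)w$. If it contains $0$, there are uncovered points $u_-<0<u_+$ in $\mathcal U$ with $u_+-u_- \leq (1+3/B)w$. By \eqref{eq: D}, one of them, $u$, satisfies $d(X,u) \leq D((1+3/B)w)$. Choose $h \in \mathcal H_u$ as in Lemma~\ref{lem: family} for $x=X$. Then \eqref{eq: Lambda up} and \eqref{eq: Lambda low} give, with probability tending to $1$,
\[
N' \geq \frac{(1-2\xi)\Gamma}{D((1+3/B)w)+9\xi w^2}.
\]
By Lemma~\ref{lem: d}(b), the ratio of the right-hand side to $n$ tends to $1$ as $\xi \rightarrow 0$ and $B \rightarrow \infty$, uniformly in $w \leq w_0$.
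\end{proof}

\begin{lemma}
\label{lem: normal}
Let $\sigma \rightarrow 0$ along the sequence, with $\sigma^2\bar N$ bounded and $\sigma^2m \rightarrow \rho<\infty$. Fix $\xi \in (0,1)$. There are prior distributions for $p$ on $[p_0,1)$ such that, under the joint law and along a subsequence, $\sigma^{-1}\log(\hat p/p)$ converges in distribution on $[-\infty,\infty]$ to
\[
W+Z/\sqrt V.
\]
Here $W \in [-\infty,\infty]$, $V \in [\xi,\infty)$, $Z$ is independent of $(W,V)$, and along that subsequence
\begin{equation}
\label{eq: normal}
\liminf \sigma^2\bar N \geq \rho\Pr[|W|<\infty]+(1-\xi)^2\,\frac{\E[V]-\xi}{I^*}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v^*(t) = x^*e^{x^*t}/(e^{x^*}-1)$, which has integral $1$, and let $f = (v^*)^2$. By the Cauchy--Schwarz inequality, $\Psi(f,x) \geq I(x)$, with equality at $x^*$. Hence $\partial\Psi(f,x)/\partial x$ vanishes at $x^*$. Integration by parts gives
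\[
e^x\,\frac{\partial\Psi(f,x)}{\partial x} = f(1)-\int te^{x(1-t)}f'(t)\,\diff t,
\]
which is decreasing in $x$. It follows that $\Psi(f,x) \leq I^*$ for all $x$. Let $v$ be $v^*\ind_{[\xi,1]}$ normalized to have integral $1$. Since $v^*$ is increasing, $\Psi(v^2,x) \leq I^*/(1-\xi)^2$.

Let $\theta$ be normal with mean $0$ and variance $1/\xi$, conditioned on $|\theta| \leq \sigma^{-1/4}$. Given $\theta$, draw the marks from $Q_h$ with $h = \exp(\sigma\theta v)$. This defines the prior for $p$. Uniformly in $\theta$, $h \rightarrow 1$ and, by \eqref{eq: p lambda},
\begin{equation}
\label{eq: local}
\log(p/p^{(0)}) = (1+o(1))\sigma\theta.
\end{equation}
Define $V_\sigma = \xi+\sigma^2\int v^2g$. Using \eqref{eq: H1} for all tests, and \eqref{eq: early} for the first $m$ of them,
\begin{equation}
\label{eq: V}
\E[V_\sigma] \leq \xi+\frac{I^*}{(1-\xi)^2}\,\sigma^2\E[N']+o(1).
\end{equation}
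In particular, $V_\sigma$ is bounded in probability.

By Lemma~\ref{lem: record}(a), the posterior density of $\theta$ given the record is proportional, on $|\theta| \leq \sigma^{-1/4}$, to
\begin{multline*}
\exp\Bigl( \sigma\theta S(v)-\int(e^{\sigma\theta v}-1-\sigma\theta v)g-\frac{\xi\theta^2}{2} \Bigr) \\
= \exp\Bigl( \sigma\theta S(v)-\frac{V_\sigma\theta^2}{2}+O(\sigma^{1/4}V_\sigma) \Bigr).
\end{multline*}
Its total variation distance from the normal law with mean $\theta_0 = \sigma S(v)/V_\sigma$ and variance $1/V_\sigma$, conditioned on $|\theta| \leq \sigma^{-1/4}$, thus tends to $0$ in probability.

The conditioning can be removed. Since $\theta$ is bounded in probability, the posterior mass of $\{|\theta| \leq \sigma^{-1/8}\}$ tends to $1$ in probability. A normal density is monotone on each side of its mean, so this forces $|\theta_0| \leq \sigma^{-1/4}/2$ with probability tending to $1$. As $1/V_\sigma \leq 1/\xi$, the normal mass outside $\{|\theta| \leq \sigma^{-1/4}\}$ is then negligible.

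Consequently, $Z_\sigma = \sqrt{V_\sigma}(\theta_0-\theta)$ is asymptotically standard normal and independent of the record. The variables $V_\sigma$ and $W_\sigma = \sigma^{-1}\log(\hat p/p^{(0)})-\theta_0$ are functions of the record. By \eqref{eq: local}, $\sigma^{-1}\log(\hat p/p)$ differs from $W_\sigma+Z_\sigma/\sqrt{V_\sigma}$ by a term that tends to $0$ in probability. Taking a subsequence along which $(W_\sigma,V_\sigma)$ converges in distribution proves the first claim.

Finally, \eqref{eq: stop} implies $\liminf\Pr[N \geq m] \geq \Pr[|W|<\infty]$. Inequality \eqref{eq: normal} follows from this, \eqref{eq: split}, \eqref{eq: V} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: conf}]
The upper bound follows from Proposition~\ref{prop: ach}, applied with confidence $c'$ and run with probability $c/c'$. The constant $C$ is negligible because $F \geq c_0\ell(p_0) \rightarrow \infty$.

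Suppose that the lower bound fails. Then there are $\gamma>0$ and a sequence of parameters and procedures, with $p_0 \rightarrow 0$, that satisfy \eqref{eq: conf} on $[p_0,1)$ and have $\bar N \leq (1-\gamma)F$. It may be assumed that $\mu_1=\mu_2$, that $c \rightarrow c_\infty$, and that $w^2m \rightarrow \rho \in [0,\infty]$. By \eqref{eq: split} and \eqref{eq: stop}, under $Q_1$,
\begin{equation}
\label{eq: base}
\bar N \geq (c-o(1))m+\E[N'].
\end{equation}
Three cases are distinguished.

If $c_\infty=1$, then $F \leq (1+o(1))(m+n)$ with $n = \log(1/\delta)/D(w)$. If $n/m \rightarrow 0$ along a subsequence, \eqref{eq: base} already gives a contradiction. Otherwise $m+\bar N = O(n)$, and the contradiction follows from \eqref{eq: base} and Lemma~\ref{lem: LD}.

If $c_\infty<1$ and $\rho=\infty$, then $1/D(w) = o(m)$. Taking $c'$ in \eqref{eq: F} fixed and arbitrarily close to $1$ gives $F \leq (1+o(1))cm$. This again contradicts \eqref{eq: base}.

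If $c_\infty<1$ and $\rho<\infty$, then $w \rightarrow 0$, and $w^2F$ is bounded and bounded away from $0$. Apply Lemma~\ref{lem: normal} with $\sigma=w$, and let $q = \Pr[|W|<\infty]$. The function $G(y) = \Pr[Z^2 \leq y/4]$ is increasing, concave and less than $1$. By the portmanteau theorem, the symmetry and unimodality of $Z$, and Jensen's inequality,
\[
c_\infty \leq \Pr\bigl[\,|W+Z/\sqrt V| \leq 1/2\,\bigr] \leq \E\bigl[G(V)\ind[|W|<\infty]\bigr] \leq q\,G(\E[V]/q).
\]
Hence $c_\infty/q<1$ and $\E[V] \geq 4q\,z(c_\infty/q)^2$. Taking $c' = c/q$ in \eqref{eq: F}, and using $D(w) \sim I^*w^2/8$,
\[
\limsup w^2F \leq q\rho+\frac{4q\,z(c_\infty/q)^2}{I^*} \leq q\rho+\frac{\E[V]}{I^*}.
\]
By \eqref{eq: normal}, $\liminf w^2\bar N \geq (1-\xi)^2\limsup w^2F-\xi/I^*$ along the subsequence. For $\xi$ small enough, this contradicts $\bar N \leq (1-\gamma)F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: loss}]
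By Lemmas~\ref{lem: d}(a) and \ref{lem: scheme}(b), for fixed $x$ there is $C_1>0$, independent of $p$ and $\xi$, such that
\begin{equation}
\label{eq: U tail}
\Pr[|U| \geq u] \leq 4\exp(-C_1n\min\{u,u^2\}).
\end{equation}
Thus any fixed moment of $e^{|U|}$ or of $\sqrt n\,|U|$ is bounded, uniformly in $p$ and $\xi$, for all large $n$.

Consider case (a), with $w = \log(\upsilon_2/\upsilon_1)$. Use the procedure that leads to \eqref{eq: tail}, with $\hat p = \upsilon_2e^{-a}\check p$. The loss vanishes for $U \in (a-w,a)$, and is $O(e^{K|U|})$ in any case. By H\"older's inequality, the risk is $O(\exp(-nD(w)/(1+\gamma)^2))$ uniformly in $p$. Together with Lemma~\ref{lem: scheme}(a), and since $\gamma$ is arbitrary, this proves the second statement of the theorem, and hence the upper bound on $N^*$.

For the lower bound, fix $\xi>0$. The loss is bounded away from $0$ outside $[\upsilon_1e^{-\xi},\upsilon_2e^\xi]$. By Markov's inequality, any procedure with risk at most $\eta_0$ satisfies \eqref{eq: conf} with width $w+2\xi$ and $\delta = O(\eta_0)$. The result follows from Theorem~\ref{teo: conf}, in the form \eqref{eq: small delta}, by letting $\xi \rightarrow 0$.

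Consider now case (b), and let $a$ attain the minimum that defines $\beta$. Take $x=x^*$ and $\hat p = \check p\exp(a/\sqrt{nI^*})$. The assumptions give $L(e^y) = O(|y|^se^{K|y|})$ on $\mathbb R$. By \eqref{eq: U tail}, $(nI^*)^{s/2}L(\hat p/p)$ has a uniformly bounded second moment. It differs from $L_0(a+\sqrt{nI^*}\,U)$ by $o(1)$ when $\sqrt n\,|U|$ is bounded. Lemma~\ref{lem: scheme}(c) then implies that, for $\xi$ small and $n$ large,
\[
\sup_p\eta(p) \leq (1+\gamma)\beta\,(nI^*)^{-s/2}.
\]
This gives the second statement and the upper bound as before.

For the lower bound, suppose that $\bar N \leq (1-\gamma)(m+n_L(\eta_0))$ along a sequence of procedures with risk at most $\eta_0$ on $[p_0,1)$. Let $\sigma = \eta_0^{1/s}$, so that $\sigma^2n_L(\eta_0) = \beta^{2/s}/I^*$. It may be assumed that $\sigma^2m \rightarrow \rho \in [0,\infty]$. By Markov's inequality, $\Pr_p[|\log(\hat p/p)|>1] \rightarrow 0$ uniformly in $p$. Hence \eqref{eq: stop} gives $\bar N \geq (1-o(1))m$, which excludes $\rho=\infty$. Lemma~\ref{lem: normal} therefore applies.

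Set $L_0(\pm\infty)=\infty$. If $y_\sigma \rightarrow y \in [-\infty,\infty]$, the assumptions on $L$ imply
\begin{equation}
\label{eq: Fatou}
\liminf \sigma^{-s}L(e^{\sigma y_\sigma}) \geq L_0(y).
\end{equation}
By Fatou's lemma, $\E[L_0(W+Z/\sqrt V)] \leq 1$. Thus $W$ is finite almost surely. Conditioning on $(W,V)$ and using Jensen's inequality,
\[
1 \geq \beta\E[V^{-s/2}] \geq \beta\,(\E[V])^{-s/2}.
\]
From \eqref{eq: normal}, $\liminf\sigma^2\bar N \geq \rho+(1-\xi)^2(\beta^{2/s}-\xi)/I^*$. This is a contradiction for $\xi$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: rate}]
It suffices to show that $r^{s/2}\eta_r^* \rightarrow \beta$. Let $\nu$ have the gamma density in \eqref{eq: eta r}, and let $U = \log(r/\nu)$. Then $\sqrt r\,U$ tends to $Z$ in distribution, and the Chernoff bound gives \eqref{eq: U tail} with $n=r$. Write $\Omega = r\exp(a/\sqrt r)$. For the minimizing $a$, the argument in case (b) above gives $\limsup r^{s/2}\eta_r^* \leq \beta$. Any sequence of values of $a$ has a subsequence that converges in $[-\infty,\infty]$. Applying \eqref{eq: Fatou} with $\sigma = r^{-1/2}$ and Fatou's lemma gives $\liminf r^{s/2}\eta_r^* \geq \beta$.
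\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: finite}]
Let $w = \log((1+\epsilon)/(1-\epsilon))$. A pool that includes each item independently with probability $1-e^{-\omega/M}$ is negative with probability $e^{-\omega k/M}$. Independently drawn pools give independent results. They can thus serve as tests of intensity $\omega$ for $p = k/M \geq 1/M$. The upper bound follows as in Theorem~\ref{teo: conf}.

For the lower bound, let $H = \epsilon^{-2}\log(2/\delta)$ and $p_0 = \sqrt{H/M}$, which tends to $0$. Apply a given counting procedure to $M$ Bernoulli specimens. One initial test on all of them is added, so that the procedure can be stopped if $k=0$. For $p \geq p_0$ it holds that $Mp \geq H/p_0$, and the Chernoff bound gives
\[
\Pr\bigl[\,|k/(Mp)-1|>\epsilon p_0^{1/4}\,\bigr] \leq 2(\delta/2)^{1/(3\sqrt{p_0})} = o(\delta).
\]
Hence $\hat p = \hat k/M$, with non-positive values replaced arbitrarily, satisfies \eqref{eq: conf} on $[p_0,1)$ with width $(1+o(1))w$ and error probability $(1+o(1))\delta$. These perturbations change $F$ by a factor $1+o(1)$, by Lemma~\ref{lem: d}(b), the continuity of $z$, and $z(c)^2 \sim 2\log(1/\delta)$ as $\delta \rightarrow 0$. Theorem~\ref{teo: conf} gives
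\[
N^*_M+1 \geq (1-o(1))F(\ell(p_0),w,1-\delta).
\]
If $H \leq \sqrt M$, then $\ell(p_0) \sim \log_2\log M$. Otherwise both quantities are $o(H)$, whereas the second term in \eqref{eq: F} is at least a positive constant times $H$. In either case $\ell(p_0)$ can be replaced by $\log_2\log M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: noise}]
A fresh pool is read as positive with probability $G(x) = (1-\alpha)(1-e^{-x})$, so that $I_\alpha = x^2G'^2/(G(1-G))$. This function attains its maximum at some $x \in \mathbb R^+$. Rounding of pool sizes has a vanishing effect as $p \rightarrow 0$, and is ignored.

Test a fresh pool with $\lambda|A| = x$, and stop if it is positive. Otherwise, the conditional probability that it contains no success is $e^{-f(x)}$, where $f(x) = \log(1-\alpha+\alpha e^x)$. The function $f$ is strictly convex, with $f(0)=0$ and $f(x)<x$. Add $y/\lambda$ fresh specimens to this pool, where $y = x-f(x)$, and test it again. Under $\lambda e^u$, the second test is positive with conditional probability $G(f(xe^u)+ye^u)$. At $u=0$, the argument of $G$ equals $x$, and its derivative is $xf'(x)+y>x$. The conditional Fisher information of the second test thus exceeds $I_\alpha(x)$. The chain rule for Fisher information completes the proof.
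\end{proof}

\end{document}
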